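# How Much Homophily Can Degrees Alone Create? Limits of the Constant Baseline on Simple Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure of homophily has a *constant baseline* if it tends to a fixed value when edges are drawn at random given the node degrees. Adjusted homophily and label informativeness (LI) are recommended because they have this property in the configuration model. That model allows loops and multiple edges, although the measures are applied to simple graphs. We determine how much of the property survives for a uniformly random *simple* graph with given degrees. Labels are fixed in advance and may be correlated with degrees.

First, no scale-invariant monotone function of the class adjacency matrix has a constant baseline for all degree sequences, even with two classes. Second, for $m$ edges and $2\le C=o(m)$ classes balanced by total degree, we find the largest expected values of both measures up to $o(1)$. They are $1-m^{-1/(2C)}$ for adjusted homophily and $\min\{1,\log(\log m+C^2/m)/\log C\}$ for LI. Third, we characterize the degree sequences for which the baseline holds for every labeling with boundedly many classes and no overwhelming class. The condition is that the degrees of two independent random edge endpoints differ by $o(\sqrt m)$ in probability.

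## 1 Introduction

Node classification datasets are often described by their *homophily*, the extent to which adjacent nodes share a label. To compare datasets, one has to subtract the agreement that would arise by chance. Platonov et al. [1] formalized this requirement as the *asymptotic constant baseline*. They proved it, under conditions on class balance, for adjusted homophily (Newman's assortativity coefficient [2]) and for their new measure, label informativeness. Mironov and Prokhorenkova [3] later introduced *unbiased homophily*. It combines the remaining properties from [1], including monotonicity, with a baseline stated for expected edge frequencies.

In both works, chance means random pairing of edge endpoints, which can create loops and multiple edges. The graphs measured in [1] are simple, and [1, Appendix A] names the uniform distribution on graphs with given degrees as a standard null model. It is known that forbidding multiple edges correlates the degrees of adjacent nodes [4, 5] and changes the null expectation in modularity [6, 7]. We ask how far the baseline theorems extend to this model.

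The two null models turn out to disagree as much as possible. Take any large graph with a fixed number of classes and a constant fraction of its edges within each class and between each pair of classes. We show that its class adjacency matrix is *exactly* that of a graph determined by its degrees. Hence no new formula based on this matrix can restore the baseline and remain informative.

We then compute the worst-case baseline of both measures of [1], using upper bounds valid for every degree sequence and a matching construction. Perhaps unexpectedly, having many classes helps. With balanced classes, adjusted homophily keeps its baseline for all degree sequences exactly when $C\gg\log m$. For LI the range is $(\log m)^{\omega(1)}\le C\le m^{1/2+o(1)}$. For boundedly many classes, we give a necessary and sufficient condition on the degrees.

In summary, we locate the boundary of the constant baseline on simple graphs in terms of both the classes and the degrees. The closest earlier estimates need restrictions on the degree sequence; see Appendix E.

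## 2 Homophily measures on simple graphs

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$ with degrees $d(v)\ge1$. Put $m=|E|$ and $N=2m$. Nodes have labels $y_v\in\{1,\dots,C\}$, where $C\ge2$ and every class $V_k$ is nonempty.

For $S,T\subseteq V$, let $e(S,T)$ count the ordered pairs $(u,v)\in S\times T$ with $uv\in E$, and let $\pi(S)=\sum_{v\in S}d(v)/N$. The *weight* of class $k$ is $\bar p(k)=\pi(V_k)$, and its total degree is $D_k=N\bar p(k)$. The *class adjacency matrix* has entries $c_{ij}=e(V_i,V_j)$. Logarithms are natural.

### 2.1 Measures and the null model

Edge homophily and adjusted homophily are
$$h_{edge}=\frac1N\sum_k c_{kk},\qquad h_{adj}=\frac{h_{edge}-\sigma}{1-\sigma},\qquad\text{where }\sigma=\sum_k\bar p(k)^2 .$$
If all weights are at most $\rho<1$, then $\sigma\le\rho$, and so
$$-\frac{\rho}{1-\rho}\le h_{adj}\le h_{edge}.\tag{1}$$

We use three terms from [1, 3]. A measure is *edge-wise* if it is a function of $(c_{ij})$. It is *scale-invariant* if proportional matrices get the same value. It is *monotone* if adding an intra-class edge strictly increases it and adding an inter-class edge strictly decreases it, apart from perfectly homophilous and perfectly heterophilous graphs.

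**Definition 1.** An *instance* is a degree sequence of a simple graph together with a labeling. In the *simple model*, $G$ is uniform among the simple graphs with these degrees. A measure $h$ has *baseline* $c_{base}$ on a sequence of instances with $m\to\infty$ if $h(G)\to c_{base}$ in probability.

As in [1], labels play no part in generating $G$, but they may be correlated with degrees. This is the situation in which [1] shows that class homophily is biased.

**Example.** Platonov et al. consider a red clique of size $r$ with $r-1$ blue leaves at each clique node. The red nodes have $2r(r-1)$ edge endpoints. In a simple graph with these degrees, at most $r(r-1)$ of them lead to red nodes and at most $r(r-1)$ lead to blue nodes. Both bounds must be tight, so *every* realization has $h_{adj}=-1/2$.

Degrees can also force homophily. For this we use a standard description of connected threshold graphs [8].

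**Definition 2.** A *staircase graph* consists of an ordered clique and further nodes, each adjacent exactly to a nonempty initial segment of the clique.

A staircase graph is the only simple graph with its degrees. Indeed, its first clique node has degree $n-1$, so it is adjacent to all other nodes in every realization. Deleting it, along with the nodes that become isolated, leaves a smaller staircase graph or nothing.

**Example.** Join a red node to a blue clique of size $r$ and to $\binom r2$ red leaves. This staircase graph has $r^2$ edges, of which $r$ are inter-class, and both classes have weight $1/2$. In the simple model, $h_{adj}=1-2/r$ with probability one. In the configuration model with the same degrees and labels, $h_{adj}\to0$.

### 2.2 Edge-wise measures

One might hope that another formula corrects this bias. The following theorem rules that out; see Appendix B.1 for the proof.

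**Theorem 1.** *For every $C\ge2$ and $\varepsilon>0$ there is $m_0$ with the following property. Let a graph with $C$ classes have $m\ge m_0$ edges, with at least $\varepsilon m$ edges within each class and between each pair of classes. Then some labeled staircase graph has exactly the same class adjacency matrix.*

**Corollary 1.** *Fix $C\ge2$. Suppose that an edge-wise measure $h$ has baseline $c_{base}$ on all sequences of instances with $C$ classes whose weights are bounded away from zero. Then $h\to c_{base}$ along every sequence of graphs that satisfy the assumption of Theorem 1 with fixed $\varepsilon$ and $m\to\infty$. If $h$ is also scale-invariant, then it equals $c_{base}$ whenever all $c_{ij}>0$, and so it is not monotone.*

*Proof.* Replace each graph by its staircase graph. This preserves $h$, and the simple model returns the staircase graph with probability one. For the second claim, apply the first to a growing number of disjoint copies of one graph. ∎

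Thus, an edge-wise measure with a universal baseline gives the same limit to graphs with 99% and with 1% intra-class edges, spread evenly over the classes. Neither continuity nor maximal or minimal agreement is assumed. In particular, unbiased homophily [3] has no such baseline.

### 2.3 Adjusted homophily

We now let the number of classes grow and ask how large the bias can be.

**Definition 3.** Let $M\to\infty$ and $2\le C=C(M)=o(M)$. A sequence of instances is *$(M,C)$-balanced* if it has $m=(1+o(1))M$ edges, $C$ classes, and $\max_k\bar p(k)\le(1+o(1))/C$.

**Theorem 2.** *In the simple model, the following hold.*

*(a) For every instance with all class weights at most $\rho$,*
$$\mathbb E h_{adj}\le\mathbb E h_{edge}\le1-m^{-\rho/2}+O(\sqrt\rho),$$
*where the implied constant is absolute.*

*(b) Every $(M,C)$-balanced sequence satisfies*
$$\mathbb E h_{adj}\le 1-M^{-1/(2C)}+o(1),$$
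*and some such sequence attains equality. If $C=M^{o(1)}$, it can be chosen to consist of staircase graphs.*

*(c) Adjusted homophily has baseline $0$ on all $(M,C)$-balanced sequences if and only if $C/\log M\to\infty$.*

The proof is in Appendices B.2 and B.3. In the extremal graph, each class occupies its own scale of degrees, consisting of a group of hubs and the low-degree nodes attached to them. The scales must fit into a range of ratio about $\sqrt m$, so consecutive scales differ by a factor of about $m^{1/(2C)}$. The reciprocal of this factor is the fraction of edges joining different scales.

## 3 Label informativeness

Let $(\xi,\eta)$ be a uniformly random ordered edge of $G$. Label informativeness [1] is $\mathrm{LI}=I(y_\xi,y_\eta)/H(y_\xi)$, where mutual information and entropy are computed for the fixed graph $G$. This measure is edge-wise, so Corollary 1 applies to it. However, the information that degrees can create grows only as $\log\log n$. The following theorem is proved in Appendix C.

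**Theorem 3.** *In the simple model, the following hold.*

*(a) For every instance,*
$$\mathbb E\,I(y_\xi,y_\eta)\le2\log\Big(\sqrt{8\log(en)}+C/\sqrt m\Big).$$

*(b) Every $(M,C)$-balanced sequence satisfies*
$$\mathbb E\,\mathrm{LI}\le\min\Big\{1,\frac{\log(\log M+C^2/M)}{\log C}\Big\}+o(1),$$
*and the sequence constructed for Theorem 2(b) attains equality.*

*(c) LI has baseline $0$ on all $(M,C)$-balanced sequences if and only if $\log C/\log\log M\to\infty$ and $C\le M^{1/2+o(1)}$.*

The term $C^2/M$ is the familiar bias of empirical mutual information in a sparse contingency table [9]. The term $\log M$ is caused by simplicity of the graph. Table 1 collects the resulting limits.

**Table 1.** Largest limiting expectation in the simple model for balanced classes.

| Number of classes | $h_{adj}$ | LI |
|---|---|---|
| $C=o(\log m)$ | $1$ | $1$ |
| $C\sim\gamma\log m$, $\gamma>0$ | $1-e^{-1/(2\gamma)}$ | $1$ |
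| $C\sim(\log m)^\gamma$, $\gamma>1$ | $0$ | $1/\gamma$ |
| $C\sim m^\gamma$, $0<\gamma\le1/2$ | $0$ | $0$ |
| $C\sim m^\gamma$, $1/2<\gamma<1$ | $0$ | $2-1/\gamma$ |

## 4 Characterizing degree sequences

Most datasets have few classes, so it matters which degree sequences keep the baseline. Put $a_v=d(v)/\sqrt N$ and
$$\delta=\sum_{u,v}\pi(u)\pi(v)\min\{1,|a_u-a_v|\}.$$
Call a sequence of labelings *admissible* if the number of classes is bounded and the largest weight is bounded away from one.

**Theorem 4.** *For any sequence of degree sequences of simple graphs with $m\to\infty$, the following are equivalent in the simple model:*

*(i) $\delta\to0$;*

*(ii) $\max_{S,T\subseteq V}\mathbb E\,\big|e(S,T)/N-\pi(S)\pi(T)\big|\to0$;*

*(iii) $h_{adj}$ has baseline $0$ for every admissible sequence of labelings;*

*(iv) LI has baseline $0$ for every admissible sequence of labelings.*

The proof is in Appendix D. It shows that, along subsequences, there are just two ways to keep the baseline. Either almost all edge endpoints have degree $o(\sqrt m)$, or almost all lie in a dense and almost regular part of the graph. Hubs of any size are harmless if their total weight vanishes.

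For example, consider power-law degrees $d(v)\asymp(n/v)^{1/(\tau-1)}$. If $\tau>2$, nodes of degree above $n^{1/4}$ have weight $o(1)$, so the baseline holds. If $\tau=2$, the nodes $v\le n^{1/3}$ and the nodes $v\ge n^{2/3}$ both have weight bounded below. We have $a_v\to\infty$ on the first group and $a_v\to0$ on the second, so the baseline fails for some admissible labeling.

## 5 Conclusion

On simple graphs, degrees alone can produce almost perfect homophily and informativeness, and no informative edge-wise measure avoids this. We found the exact asymptotic size of the effect for adjusted homophily and LI with balanced classes. We also gave a criterion, computable from the degrees, for its absence with boundedly many classes.

**Limitations.** Our results do not contradict [1, 3], whose theorems use a different null model. The examples are worst cases with labels strongly correlated with degrees, and we do not estimate the bias on real datasets. Theorem 4 gives no convergence rate. Corollary 1 does not cover measures that use more than the class adjacency matrix.

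## Appendix A. Random simple graphs

We need two standard tools. The first is the resampling step of the Curveball algorithm [10].

**Lemma 1.** *Let $v\ne w$ be nodes in the simple model.*

*(a) Suppose that $d(v)\ge d(w)$, that $u\notin\{v,w\}$, and that $\mathcal F$ is an event of positive probability determined by $G-v-w$. Then $\mathrm P(uv\in E\mid\mathcal F)\ge\mathrm P(uw\in E\mid\mathcal F)$.*

*(b) For every $T\subseteq V$,*
$$\mathbb E\,|e(v,T)-e(w,T)|\le|d(v)-d(w)|+\sqrt{d(v)+d(w)}+1.$$

*Proof.* Condition on $G-v-w$, on whether $vw\in E$, and on the number of neighbors that each other node has in $\{v,w\}$. Let $Z$ be the set of other nodes with exactly one such neighbor. The neighbors of $v$ in $Z$ form a uniform subset of size $(|Z|+d(v)-d(w))/2$, and the rest of $Z$ is adjacent to $w$. This proves (a).

For (b), the number $X$ of neighbors of $v$ in $Z\cap T$ is hypergeometric. So $2X-|Z\cap T|$ has mean at most $|d(v)-d(w)|$ in absolute value, and variance at most $|Z|\le d(v)+d(w)$. It differs from $e(v,T)-e(w,T)$ by at most one. ∎

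The second is a crude form of McKay's switching bound [11, 12]. It also holds when some degrees are zero.

**Lemma 2.** *Let the maximum degree $\Delta$ satisfy $6\Delta^2<N$. Let $F$ contain at most one pair of nodes, different from $uv$, with $\mathrm P(F\subseteq E)>0$. Then*
$$\mathrm P(uv\in E\mid F\subseteq E)\le\frac{d(u)d(v)}{N-6\Delta^2}.$$

*Proof.* Take a graph containing $F$ and $uv$. Choose an ordered edge $(s,t)$ outside $F$ such that $s$ is neither equal nor adjacent to $u$, and $t$ is neither equal nor adjacent to $v$. There are at least $N-2\Delta(\Delta+1)-2\ge N-6\Delta^2$ choices. Replacing $uv,st$ by $us,vt$ gives a simple graph with the same degrees that contains $F$. Each graph arises in at most $d(u)d(v)$ ways. ∎

From now on, nodes are numbered so that $d(1)\ge\dots\ge d(n)$. In particular, $d(v)\le N/v$ and $n\le N$.

## Appendix B. Analysis of homophily

### B.1 Proof of Theorem 1

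Record the numbers of edges of each type $\{i,j\}$, including $i=j$, as a vector in $\mathbb Z^q$ with $q=\binom{C+1}2$. Let $\mathbf e_{ij}=\mathbf e_{ji}$ be the unit vectors. The given graph has a vector $\mathbf m\in m\cdot[\varepsilon,1]^q$.

Start the clique with $C$ nodes labeled $1,\dots,C$. Continue with $C$ blocks, where block $i$ has $L^i$ nodes with label $i$. Let $\mathbf k$ be the vector of this clique. For $i\le j$, we use two kinds of additional nodes with label $j$:

- A node joined to the first $i$ clique nodes contributes $\mathbf g_{ij}=\sum_{l\le i}\mathbf e_{lj}$.
- A node joined to all clique nodes up to the end of block $i$ contributes $\mathbf f_{ij}=\sum_{l\le C}\mathbf e_{lj}+\sum_{l\le i}L^l\mathbf e_{lj}$.

As $L\to\infty$, we have $L^{-i}\mathbf f_{ij}\to\mathbf e_{ij}$. Fix $L=L(C,\varepsilon)$ so large that the vectors $L^{-i}\mathbf f_{ij}$ form a basis in which every point of $[\varepsilon,1]^q$ has all coordinates at least $\varepsilon/2$.

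Let $\mathcal R$ be the finite set of integer vectors whose coordinates in the basis $(\mathbf f_{ij})$ lie in $[0,1)$. The vectors $\mathbf g_{ij}$ generate $\mathbb Z^q$, because $\mathbf e_{ij}=\mathbf g_{ij}-\mathbf g_{i-1,j}$ with $\mathbf g_{0j}=0$. Put $\mathbf g=\sum_{i\le j}\mathbf g_{ij}$. There is then an integer $t$ such that $\mathbf r+t\mathbf g$ is a nonnegative integer combination of the $\mathbf g_{ij}$ for every $\mathbf r\in\mathcal R$.

The coordinates of $\mathbf m$ in the basis $(\mathbf f_{ij})$ are at least $\varepsilon m/(2L^C)$. So for large $m$, those of $\mathbf m-\mathbf k-t\mathbf g$ are positive. Rounding them down to integers $n_{ij}\ge0$ gives
$$\mathbf m=\mathbf k+\sum_{i\le j}n_{ij}\mathbf f_{ij}+(\mathbf r+t\mathbf g)\qquad\text{for some }\mathbf r\in\mathcal R .$$
Attaching the corresponding numbers of nodes of both kinds gives the required graph. ∎

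### B.2 Proof of Theorem 2(a)

By Lemma 1(a), the probability $P_{uv}=\mathrm P(uv\in E)$ is nonincreasing in $v\ne u$. The next lemma limits the share of a nonincreasing sequence that each class can receive.

**Lemma 3.** *Let $s>0$, and partition $\{1,\dots,b\}$ into sets $J_1,\dots,J_C$. There are $\ell_k\ge0$ with $\sum_k\ell_k=\log(1+b/s)$ such that every sequence $z_1\ge\dots\ge z_b\ge0$ satisfies*
$$\sum_{t\in J_k}z_t\le(1-e^{-\ell_k})\sum_{t=1}^bz_t+sz_1\qquad\text{for all }k.$$

*Proof.* Put $\ell_k=\sum_{t\in J_k}\log\frac{t+s}{t-1+s}$. The sum over $k$ telescopes. By linearity, it suffices to treat the indicator of a segment $\{1,\dots,t\}$. Suppose that the segment contains $a$ elements of $J_k$. The summands of $\ell_k$ are decreasing, so $\ell_k\ge\log\frac{t+s}{t-a+s}$. Hence $a\le(1-e^{-\ell_k})(t+s)$. ∎

Put $K=\rho^{-1/2}$. We may assume $K\ge12$, since otherwise the claim holds with a large enough constant. Split the nodes into
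$$A=\{v\le\sqrt N/K\},\qquad B=\{v>K\sqrt N\},\qquad Q=V\setminus(A\cup B).$$
We bound the expected number of ordered intra-class edges of four types.

**Edges with an endpoint in $Q$.** For $v\ne u$, at least $v/2$ of the nodes $1,\dots,v$ differ from $u$. Monotonicity gives $P_{uv}\le2d(u)/v$. The contribution is therefore at most
$$2\sum_{v\in Q}\frac{2D_{y_v}}{v}\le4\rho N(1+2\log K)=O(N/K).$$

**Edges inside $A$.** There are at most $|A|^2\le N/K^2$ of them.

**Edges inside $B$.** Condition on all edges with an endpoint outside $B$. Then $G[B]$ is uniform given its degrees, which are at most $\sqrt N/K$. If their sum is at most $N/K$, so is the contribution. Otherwise, since $6N/K^2\le N/(2K)$, Lemma 2 bounds each edge probability by $2Kd(u)d(v)/N$. The contribution is then at most $2K\sigma N\le2N/K$.

**Edges between $A$ and $B$.** Put $A_k=A\cap V_k$, $B_k=B\cap V_k$, and $X_k=\mathbb E\,e(A_k,B_k)$. We apply Lemma 3 twice. First, apply it to $B$ with $s=\sqrt N$ and the sequences $(P_{uv})_{v\in B}$ for $u\in A_k$. Second, apply it to $A$ with $s=1/K$ and the sequences $(P_{uv})_{u\in A}$ for $v\in B_k$. This gives
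$$X_k\le\theta_kN\pi(A_k)+\sqrt N|A_k|,\qquad X_k\le\theta'_kN\pi(B_k)+|B_k|/K.$$
Here $\theta_k=1-e^{-\ell_k}$ and $\theta_k'=1-e^{-\ell'_k}$, and both $\sum_k\ell_k$ and $\sum_k\ell_k'$ are at most $\log(1+\sqrt N)$.

Each error term sums over $k$ to at most $N/K$. For the main terms,
$$\min\{\theta_k\pi(A_k),\theta'_k\pi(B_k)\}\le\sqrt{\theta_k\theta_k'}\sqrt{\pi(A_k)\pi(B_k)}\le\tfrac14(\theta_k+\theta'_k)\,\bar p(k).$$
By Jensen's inequality,
$$\sum_k\bar p(k)\theta_k\le1-\exp\Big(-\sum_k\bar p(k)\ell_k\Big)\le1-(1+\sqrt N)^{-\rho},$$
and the same bound holds for $\theta'_k$. Thus
$$\frac2N\sum_kX_k\le1-(1+\sqrt N)^{-\rho}+\frac4K.$$

Finally, $(1+\sqrt N)^{-\rho}\ge(3\sqrt m)^{-\rho}\ge m^{-\rho/2}-\rho\log3$. Adding the four contributions and using $h_{adj}\le h_{edge}$ proves (a). ∎

### B.3 Proof of Theorem 2(b) and (c)

We use the fact that $e^{-(1+o(1))t}=e^{-t}+o(1)$ uniformly in $t\ge0$.

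**Upper bound.** By passing to subsequences, assume that $C$ is bounded or $C\to\infty$. In the first case the bound tends to one. In the second, apply (a) with $\rho=(1+o(1))/C$.

**Construction for $C=M^{o(1)}$.** Put
$$\lambda=C\log M,\qquad x=\big(\lambda^3/\sqrt M\big)^{1/C},\qquad\mu=\frac{x}{1-x}.$$
Then $x^C=M^{-1/2+o(1)}$. For large $M$, it follows that
$$x=M^{-1/(2C)}+o(1),\qquad C(1-x)\ge1-x^C\ge\tfrac12,\qquad\mu\le\frac1{\log(1/x)}=O\Big(\frac C{\log M}\Big).\tag{2}$$

For $1\le i\le C$, take disjoint sets $A_i$ and $B_i$ of nodes with label $i$, where
$$|A_i|=\lceil\lambda x^{-i}\rceil,\qquad|B_i|=\Big\lceil\frac{M(1-x)}{C\lambda}\,x^i\Big\rceil .$$
Make $A_1\cup\dots\cup A_C$ a clique, and join every node of $B_j$ to $A_1\cup\dots\cup A_j$. This is a staircase graph.

The rounded quantities are at least $\lambda$ and $\sqrt M\lambda^2/(2C^2)$, respectively, and both tend to infinity. Hence, uniformly in $i\le j$,
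$$e(A_i,B_j)=(1+o(1))\frac MC(1-x)x^{j-i}.\tag{3}$$
The clique has at most $2C\sqrt M/\lambda^2$ nodes, so it has $o(M/C)$ edges.

By (2), we have $\sum_{i\le j}(1-x)x^{j-i}=\sum_{j=1}^C(1-x^j)=C-O(\mu)=(1-o(1))C$. Therefore $m=(1+o(1))M$. By (3), each of $A_k$ and $B_k$ has total degree at most $(1+o(1))M/C$. So the sequence is $(M,C)$-balanced.

The terms $i=j$ in (3) give $h_{edge}=1-x+o(1)$. Also, $\sigma\le(1+o(1))/C$ and $x/C\le\mu/C=o(1)$. Consequently,
$$h_{adj}=1-\frac{x+o(1)}{1-\sigma}=1-x+o(1)=1-M^{-1/(2C)}+o(1).$$

**General $C$.** Use this construction for those $M$ with $\log C\le\sqrt{\log M}$. For the other $M$, split $2M$ nodes of degree one as evenly as possible into $C$ classes. This is balanced because $C=o(M)$. For these $M$ the upper bound is $o(1)$, and (1) gives $h_{adj}\ge-o(1)$. This proves (b).

**Part (c).** We have $1-M^{-1/(2C)}\to0$ exactly when $C/\log M\to\infty$. In that case, (1) and (b) give $\mathbb E|h_{adj}|\to0$. Otherwise, the bounded variable $h_{adj}$ does not tend to zero in probability on the extremal sequence. ∎

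## Appendix C. Analysis of label informativeness

### C.1 Proof of Theorem 3(a)

We compare edge probabilities with the weights $1/v$, an idea from universal coding of monotone sources [13]. Put $w_k=\sum_{v\in V_k}1/v$, so that $\sum_kw_k\le\log(en)$.

Sample $G$ and then $(\xi,\eta)$, and let
$$X=\frac{N\,c_{y_\xi y_\eta}}{D_{y_\xi}D_{y_\eta}}.$$
Then $\mathbb E\,I(y_\xi,y_\eta)=\mathbb E\log X\le2\log\mathbb E\sqrt X$.

Condition on $(\xi,\eta)=(u,v)$, and put $i=y_u$ and $j=y_v$. All realizations have $m$ edges, so $G$ is now uniform among those containing $uv$. For any node $s$, Lemma 1(a) shows that $\mathrm P(st\in E\mid uv\in E)$ is nonincreasing in $t\notin\{u,v,s\}$. For such $t$, at least $\max\{1,t-3\}\ge t/4$ of the nodes $1,\dots,t$ lie outside $\{u,v,s\}$. Hence
$$\mathrm P(st\in E\mid uv\in E)\le4d(s)/t.$$

Consider the ordered edges $(s,t)\in V_i\times V_j$. At most two of them have both ends in $\{u,v\}$. The expected number with $t\notin\{u,v\}$ is at most $4D_iw_j$. By symmetry, the expected number with $s\notin\{u,v\}$ is at most $4D_jw_i$. Therefore
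$$\mathbb E[X\mid\xi=u,\eta=v]\le\frac1{m\,\bar p(i)\bar p(j)}+\frac{4w_i}{\bar p(i)}+\frac{4w_j}{\bar p(j)}.$$

Both $y_\xi$ and $y_\eta$ have distribution $\bar p$. So the last two terms have total expectation $8\sum_kw_k$, and the Cauchy–Schwarz inequality gives $\mathbb E\,(\bar p(y_\xi)\bar p(y_\eta))^{-1/2}\le C$. Since the square root is concave and subadditive,
$$\mathbb E\sqrt X\le C/\sqrt m+\sqrt{8\log(en)}.\qquad∎$$

### C.2 Proof of Theorem 3(b) and (c)

Let $\Psi$ denote the minimum in (b). Every balanced sequence has $H(y_\xi)=\log C-o(1)$. We again assume that $C$ is bounded or $C\to\infty$.

**Upper bound.** If $C$ is bounded, then $\Psi=1$ for large $M$. Otherwise, (a) gives $\mathbb E I\le\log(\log M+C^2/M)+O(1)$. Divide by $H(y_\xi)$ and use $\mathrm{LI}\le1$.

**The staircase graphs.** Let $Z=y_\xi-y_\eta$ and $t=\mathbb E|Z|$. Clique edges form a fraction $o(1/C)$ of all edges. So (2) and (3) give
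$$t\le(1+o(1))\sum_{l\ge0}l(1-x)x^l+o(1)=O(C/\log M)+o(1).$$
The geometric distribution maximizes entropy on the nonnegative integers for a given mean. Adding the entropy of the sign of $Z$, we get
$$H(y_\xi\mid y_\eta)\le H(Z)\le\log(1+t)+t\log(1+1/t)+\min\{1,t\}\log2 .$$
If $C$ is bounded, then $t\to0$ and $\mathrm{LI}\to1$. If $C\to\infty$, then
$$I\ge\log C-\log(1+C/\log M)-O(1)\ge\log\min\{C,\log M\}-O(1).$$
Since $C^2/M\to0$ here, $\mathrm{LI}\ge\Psi-o(1)$ in both cases.

**The case $\log C>\sqrt{\log M}$.** Now $\Psi=\max\{0,2-\log M/\log C\}+o(1)$. Every graph has $H(y_\xi,y_\eta)\le\log N$, so
$$\mathrm{LI}\ge\max\{0,\,2-\log N/H(y_\xi)\}=\Psi-o(1).$$
This proves (b).

Since $0\le\mathrm{LI}\le1$, the baseline holds on all balanced sequences exactly when $\Psi\to0$. This is the condition in (c). ∎

## Appendix D. Proof of Theorem 4

Let $\beta$ denote the maximum in (ii).

### D.1 Equivalence of (ii), (iii) and (iv)

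For admissible labelings, the denominators of $h_{adj}$ and LI are bounded below. Their numerators are uniformly continuous in $(c_{ij}/N)$ and vanish at $(\bar p(i)\bar p(j))$. Thus (ii) implies (iii) and (iv). By Pinsker's inequality, (iv) implies (iii).

Assume (iii), and put $f(S)=e(S,S)/N-\pi(S)^2$. We have $f(S)=f(V\setminus S)$, so $|f(S)|\le\min\{\pi(S),1-\pi(S)\}$. For the labeling $\{S,V\setminus S\}$, we also have $f(S)=\pi(S)(1-\pi(S))h_{adj}$.

Since $\pi(v)\le1/2$, a two-class labeling with weights in $[1/4,3/4]$ always exists. So (iii) also applies to labelings given only along a subsequence. It follows that $\mathbb E|f(S)|\to0$ for every sequence of sets, and hence uniformly in $S$.

For disjoint $S$ and $T$,
$$e(S,T)/N-\pi(S)\pi(T)=\tfrac12\big(f(S\cup T)-f(S)-f(T)\big).$$
For general sets, split them into $S\cap T$, $S\setminus T$ and $T\setminus S$. This proves (ii).

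### D.2 Nodes of similar degree

Fix $T\subseteq V$ and put $r(u)=e(u,T)-d(u)\pi(T)$. Then
$$|r(u)|\le d(u),\qquad\sum_{u\in V}r(u)=0,\qquad\sum_{u\in S}r(u)=e(S,T)-N\pi(S)\pi(T).$$
Let $W$ be a set on which the values $a_u$ are at most $2$ and differ by at most $\varepsilon$. Let $\bar r_W$ be the average of $r$ over $W$. Applying Lemma 1(b) to $u$ and each other node of $W$ gives
$$\mathbb E|r(u)-\bar r_W|\le2\varepsilon\sqrt N+O(N^{1/4})\qquad\text{for }u\in W.\tag{4}$$

### D.3 (i) implies (ii)

By averaging, some $a\ge0$ satisfies $\sum_v\pi(v)\min\{1,|a_v-a|\}\le\delta$. Put $\varepsilon=\sqrt\delta+1/N$ and $W=\{v:|a_v-a|\le\varepsilon\}$. By Markov's inequality, $\pi(W)\ge1-\varepsilon$, so $e(W,W)\ge(1-2\varepsilon)N$. Passing to subsequences, we have two cases.

**Case 1: $a$ is bounded away from zero.** We have $|W|\le\sqrt N/(a-\varepsilon)$ and $|W|^2\ge e(W,W)$. Hence $|W|=O(\sqrt N)$ and $a\le1+o(1)$. Also, $|W|\,|\bar r_W|=|\sum_{u\notin W}r(u)|\le\varepsilon N$. Applying (4) with $2\varepsilon$ gives, uniformly in $S$ and $T$,
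$$\mathbb E\Big|\sum_{u\in S}r(u)\Big|\le2\varepsilon N+\sum_{u\in W}\mathbb E|r(u)-\bar r_W|=o(N).$$

**Case 2: $a\to0$.** Condition on the edges with an endpoint outside $W$. Then $G[W]$ is uniform given its degrees, whose sum is $(1-o(1))N$ and whose maximum is $o(\sqrt N)$. By Lemma 2, two distinct pairs $uv$ and $u'v'$ in $W$ are both edges with probability at most $(1+o(1))d(u)d(v)d(u')d(v')/N^2$.

Pairs of coinciding edges contribute at most $2N$ to $e(S,T)^2$. Edges not inside $W$ contribute at most $2\varepsilon N$ to $e(S,T)$. So $Y=e(S,T)/N$ satisfies
$$(\mathbb EY^2)^{1/2}\le\pi(S)\pi(T)+o(1).$$
The same bound holds after complementing $S$, $T$ or both. The four variables sum to one, so $\mathbb EY\ge\pi(S)\pi(T)-o(1)$. Therefore $\mathbb E(Y-\pi(S)\pi(T))^2\to0$ uniformly in $S$ and $T$.

### D.4 (ii) implies (i)

We first show that (ii) determines the numbers of short walks. We then insert these numbers into an exact switching identity.

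**Large degrees.** Let $U=\{v:a_v\le2\}$ and $R=V\setminus U$. Then $|R|\le\pi(R)\sqrt N/2$, so $e(R,R)\le\pi(R)^2N/4$. Hence $\frac34\pi(R)^2\le\beta$, and $\pi(U)\to1$.

**Counting walks.** Put $\varepsilon=\sqrt\beta+1/N$. Split $U$ into at most $2/\varepsilon+1$ nonempty sets $W$ on which the $a_v$ differ by at most $\varepsilon$. Each has $\pi(W)\le2|W|/\sqrt N$ and $\mathbb E|\bar r_W|\le\beta N/|W|$. By (4), uniformly in $T$,
$$\sum_{u\in U}\pi(u)\,\mathbb E|r(u)|\le\big(2\varepsilon+2\beta(2/\varepsilon+1)\big)\sqrt N+O(N^{1/4})=o(\sqrt N).\tag{5}$$

Let $\chi_{uv}$ be the indicator of $uv\in E$. For $X_0,\dots,X_3\subseteq U$, the number of walks visiting these sets in order is
$$\mathcal W(X_0,X_1,X_2,X_3)=\sum_{u\in X_1,\,v\in X_2}\chi_{uv}\,e(u,X_0)\,e(v,X_3).$$
Replace $e(u,X_0)$ by $d(u)\pi(X_0)$, and then $e(v,X_3)$ by $d(v)\pi(X_3)$. Degrees in $U$ are at most $2\sqrt N$, so by (5) each step changes the expectation by $o(N^2)$.

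Next, write $a_u=\int_0^2\mathbf 1\{a_u>t\}\,dt$ and apply (ii) to the level sets. With $\alpha(X)=\sum_{v\in X}\pi(v)a_v$, we obtain
$$N^{-2}\,\mathbb E\,\mathcal W(X_0,X_1,X_2,X_3)=\pi(X_0)\alpha(X_1)\alpha(X_2)\pi(X_3)+o(1).\tag{6}$$

**The switching identity.** Let $u,v,u',v'$ be distinct. Exchanging the edges $uv,u'v'$ for $uu',vv'$ preserves degrees, so
$$\mathbb E\big[\chi_{uv}\chi_{u'v'}(1-\chi_{uu'})(1-\chi_{vv'})-\chi_{uu'}\chi_{vv'}(1-\chi_{uv})(1-\chi_{u'v'})\big]=0 .$$
When the products are expanded, the terms with four factors cancel.

Put $\bar a=\alpha(U)/\pi(U)$ and $S=\{v\in U:a_v>\bar a\}$. Sum the identity over $u,v\in S$ and $u',v'\in U$. A quadruple with a repeated node contributes only if it contains two edges sharing a node. There are $O(\sum_{v\in U}d(v)^2)=O(N^{3/2})$ such quadruples. Therefore
$$\mathbb E\big[e(S,S)e(U,U)-e(S,U)^2+\mathcal W(U,S,S,U)+\mathcal W(S,U,U,S)-2\mathcal W(S,S,U,U)\big]=o(N^2).$$
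By (ii), the first two terms cancel up to $o(N^2)$. By (6), the remaining terms give
$$\big(\pi(U)\alpha(S)-\pi(S)\alpha(U)\big)^2=o(1).$$
By the choice of $S$, the expression being squared equals $\frac12\pi(U)\sum_{v\in U}\pi(v)|a_v-\bar a|$. Since $\pi(U)\to1$, we conclude that $\delta\to0$. ∎

## Appendix E. Additional related work

The scale $\sqrt m$ in Theorem 4 is the *structural cutoff* of network science [5], above which simplicity is expected to induce degree correlations [4]. Theorem 4 turns it into an exact criterion for edge counts between fixed sets.

Gao and Ohapkin [12] obtain asymptotic probabilities of individual edges when the $\Delta$ largest degrees sum to $o(m)$, where $\Delta$ is the maximum degree; see also [15]. Their conclusion is finer than statement (ii) of Theorem 4, and their assumption is strictly stronger than $\delta\to0$. Approximation by a maximum-entropy model is known for dense sequences under regularity conditions [16, 17]. Mehrdad [18] extends it to strictly graphical sequences whose average degree is somewhat above logarithmic. The upper bounds in Theorems 2 and 3 need no assumption on the degrees.

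Modified null models for modularity are studied in [6, 7]. Chodrow [14] uses stationarity under edge swaps to estimate edge counts in random multigraphs, and Appendix D.4 uses the same principle. Cinelli et al. [19] bound the attainable values of binary assortativity for a given degree sequence. Our question concerns its value under the null model, in the worst case over all degree sequences.
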